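\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\renewcommand{\S}{\mathbb S}
\renewcommand{\P}{\mathcal P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal G}
\newcommand{\lsw}{\ell_{SW}}
\newcommand{\step}[2]{\medskip\noindent\emph{Step #1$^\circ$ (#2).}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ecc}{ecc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Sliced Wasserstein length with an arbitrary endpoint]{Comparison of the sliced Wasserstein distance and length with an arbitrary endpoint}
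\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sliced Wasserstein distance $SW=SW_2$ differs from the length metric $\lsw$ that it induces. Park and Slep\v{c}ev showed that the two are comparable when the projections of both measures obey density bounds relative to a log-concave measure. We show that one of the measures can be left completely arbitrary. If $\mu$ is comparable to the uniform measure on a convex body, to a Gaussian, or more generally to a log-concave measure of bounded eccentricity, then $\lsw(\mu,\nu)\le C\,SW(\mu,\nu)$ for every $\nu$ with finite second moment. We also determine what remains when both measures are arbitrary: in every dimension $d\ge2$, the inequality $\lsw\le C\,SW_p$ holds if and only if $p>4$. Its constant is independent of the dimension, and so is that of the bound $\lsw\le C\sqrt{SW}$, which we prove on the unit ball.
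\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\subsection*{Notation}
\begin{itemize}
\item[] $B$ -- the closed unit ball of $\R^d$; throughout, $d\ge2$
\item[] $d\theta$ -- the uniform probability measure on $\S^{d-1}$
\item[] $h_K(\xi)=\max_{x\in K}x\cdot\xi$ -- the support function of a compact convex set $K$
\item[] $\ecc K$ -- the diameter of a convex body $K$ divided by its inradius
\item[] $\sigma^\theta$, $T_\sigma$, $Q_\mu$ -- projections, tail functions and quantiles; see \eqref{eq:TQ}
\item[] $Z_m(\mu)$, $\kappa(\lambda)$ -- zonoid regions and eccentricity of a measure; see \eqref{eq:Z} and \eqref{eq:kappa}
\item[] $\|\sigma\|_\rho$ -- the sliced $\dot H^{-1}$ norm with weight $\rho$; see \eqref{eq:norm}
\end{itemize}

\section{Introduction}

The sliced Wasserstein distance of Rabin, Peyr\'e, Delon and Bernot~\cite{RPDB} is obtained by solving a separate transport problem on each line through the origin. The resulting one-dimensional interpolations are usually not the projections of a curve of probability measures. For this reason $SW$ can be smaller than its length metric $\lsw$. The former is easy to compute, while the latter measures the cost of actually deforming one measure into another, so it is useful to know when they are comparable.

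The basic result on this question is due to Park and Slep\v{c}ev~\cite[Theorem 5.2]{PS}. If $\lambda$ is log-concave and the projections satisfy
\begin{equation}\label{eq:PS}
a\lambda^\theta\le\mu^\theta\le b\lambda^\theta\quad\text{and}\quad\nu^\theta\le b\lambda^\theta\qquad\text{for a.e. }\theta,
\end{equation}
then $\lsw(\mu,\nu)\le2\sqrt{b/a}\,SW(\mu,\nu)$. If moreover $\lambda$ is uniform on a bounded domain and $\mu=\nu$ near its boundary, both metrics are comparable to the $\dot H^{-(d+1)/2}$ norm. The condition on $\nu$ excludes atoms and any mass outside the support of $\mu$. It even excludes the translates of $\mu$ when $\mu=\lambda$ is Gaussian or uniform. In particular, it holds on no $SW$-neighborhood of $\mu$.

In this paper we remove the condition on $\nu$ from the comparison of $\lsw$ and $SW$, for a class of reference measures containing all Gaussians and all compactly supported log-concave densities. We then find the exact range of exponents for which a comparison holds with no condition on either measure.

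\subsection{Setting}
For a finite signed measure $\sigma$ on $\R^d$ and $\theta\in\S^{d-1}$, let $\sigma^\theta$ be the image of $\sigma$ under $x\mapsto x\cdot\theta$. We identify an integrable Borel function $\rho$ with the measure $\rho\,dx$; then $\rho^\theta(r)$ is the integral of $\rho$ over the hyperplane $\{x\cdot\theta=r\}$. For a probability measure $\mu$ and $0<t<1$, set
\begin{equation}\label{eq:TQ}
T_\sigma(\theta,r)=\sigma(\{x\cdot\theta>r\}),\qquad Q_\mu(\theta,t)=\inf\{r:\ T_\mu(\theta,r)\le t\}.
\end{equation}
We omit $\theta$ for measures on $\R$. The sliced Wasserstein distances are
\[
SW_p^p(\mu,\nu)=\int W_p^p(\mu^\theta,\nu^\theta)\,d\theta=\int\!\!\int_0^1|Q_\mu-Q_\nu|^p\,dt\,d\theta ,
\]
and we write $SW=SW_2$, $W=W_2$. On the space $\P_2(\R^d)$ of probability measures with finite second moment, $\lsw(\mu,\nu)$ is the infimum of the $SW$-lengths of absolutely continuous curves from $\mu$ to $\nu$. One has $SW\le\lsw\le d^{-1/2}W$; see~\cite[Section 4]{PS}.

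For $0<m\le1$, the zonoid region of Koshevoy and Mosler~\cite{KM} is
\begin{equation}\label{eq:Z}
Z_m(\mu)=\Big\{\int x\,g\,d\mu:\ 0\le g\le\tfrac1m,\ \int g\,d\mu=1\Big\},\qquad h_{Z_m(\mu)}(\theta)=\frac1m\int_0^mQ_\mu(\theta,t)\,dt .
\end{equation}
It is compact and convex, decreases with $m$, and reduces to the barycenter at $m=1$. By a log-concave measure we mean a probability measure $\lambda$ with a log-concave density. We define its \emph{eccentricity} by
\begin{equation}\label{eq:kappa}
\kappa(\lambda)=\sup_{0<m\le1/2}\ecc Z_m(\lambda).
\end{equation}

\subsection{Summary of results}
$ $

\emph{Comparison at log-concave measures.}
Let $\lambda$ be log-concave with $\kappa(\lambda)<\infty$, and let $a\lambda\le\mu\le b\lambda$. Our main result, Theorem~\ref{thm:main}, gives
\[
SW(\mu,\nu)\le\lsw(\mu,\nu)\le C(d,\kappa(\lambda))\sqrt{b/a}\;SW(\mu,\nu)\qquad\text{for every }\nu\in\P_2(\R^d).
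\]
The dependence on $b/a$ is the same as in~\cite{PS}. The eccentricity is finite for the uniform measure on any convex body, with no smoothness or curvature assumption, and for any Gaussian density. For log-concave $\lambda$ of infinite eccentricity we obtain the bound with $SW_p$ on the right, for every $p>2$. We do not know whether $p=2$ is admissible in that case.

\smallskip
\emph{Comparison for general measures.}
Theorem~\ref{thm:general} shows that
\[
\lsw\le C\,SW_p\ \text{ on all of }\P_2(\R^d)\text{ for some $C$}\quad\Longleftrightarrow\quad p>4 .
\]
Thus the regularity of a single endpoint lowers the critical exponent from $4$ to $2$. For measures in a ball of radius $R$ we also obtain $\lsw\le C\sqrt{R\,SW}$. Both constants are independent of $d$. We do not claim that this H\"older exponent is optimal.

\smallskip
\emph{Negative Sobolev norms, slopes and empirical measures.}
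The comparison with $\dot H^{-(d+1)/2}$ also needs no density bound on $\nu$. This is more elementary, and is recorded in Proposition~\ref{prop:sob}. Corollary~\ref{cor:app} draws two consequences of the main theorem. The $SW$- and $\lsw$-slopes of every functional are comparable at $\mu$, which was shown in~\cite[Section 7]{PS} for smooth compactly supported potentials. Also, Gaussian samples converge in $\lsw$ at the exact rate $\sqrt{\log\log n/n}$, a case in which the bound of~\cite[Theorem 6.3]{PS} is infinite.

\subsection{Related works}
That $SW$ is not a geodesic metric was proved in~\cite{PS} and by Kitagawa and Takatsu~\cite{KT}. Hopper~\cite{Hop} constructed nontrivial $SW$-geodesics and deduced that $\lsw$ is not bi-Lipschitz equivalent to $W$ for $d\ge3$. Most later work compares sliced distances with $W_p$. Carlier, Figalli, M\'erigot and Wang~\cite{CFMW} found the sharp H\"older exponent for $p=1$. Niles-Weed and Shkrob~\cite{NWS} settled the max-sliced case $p=1$ and extended the comparison of~\cite{PS} near discrete measures. Zighem~\cite{Zig} determined the exponents for all $p$. For $p=2$ his result yields $\lsw\le W\le C_dSW^{2/(d+2)}$ on the unit ball, with a logarithmic loss when $d=2$, and shows that no better exponent can be reached by passing through $W$. To our knowledge, this and~\cite{PS} are the best previous upper bounds on $\lsw$ by sliced distances.

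Our proofs use several existing ideas. Bounding a length by a weighted $\dot H^{-1}$ norm along a linear interpolation is due to Peyre~\cite{Pey}, and in the sliced setting to~\cite{PS}. Proposition~\ref{prop:bridge} is a continuous analogue of the economic cap covering of B\'ar\'any and Larman~\cite{BaLa}. It rests on the inverse relation between the volume of a cap and that of its set of normals, as in Arya, da Fonseca and Mount~\cite{ADM}. Bumps with vanishing moments in one direction appear in the counterexamples of~\cite{CFMW,NWS}; here they serve to construct short curves. Localized plane waves and added background densities appear in~\cite{Zig}. The stratified sampling in Section~\ref{sec:general} is classical in discrepancy theory, and the sum in \eqref{eq:spread} is a truncated form of the complexity parameter of~\cite{NWS}.

\section{Weighted negative Sobolev norms}\label{sec:weighted}

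In this section we reduce upper bounds on $\lsw$ to the construction of one intermediate measure. We also prove the one-dimensional estimate that controls the hyperplanes beyond which $\nu$ has no large excess of mass.

For a signed measure $\sigma$ of total mass zero and an integrable function $\rho\ge0$, let
\begin{equation}\label{eq:norm}
\|\sigma\|_\rho^2=\int\!\!\int_\R\frac{T_\sigma(\theta,r)^2}{\rho^\theta(r)}\,dr\,d\theta\in[0,\infty],
\end{equation}
with $0/0=0$. The Cauchy--Schwarz inequality gives, for any positive measure $\pi$ on a set of indices,
\begin{equation}\label{eq:sub}
\Big\|\int\sigma_j\,d\pi(j)\Big\|^2_{\int\rho_j\,d\pi(j)}\le\int\|\sigma_j\|^2_{\rho_j}\,d\pi(j).
\end{equation}

\begin{lemma}\label{lem:path}
Let $\mu,\nu,\alpha\in\P_2(\R^d)$, and suppose $\alpha^\theta\ge\rho^\theta$ for a.e.\ $\theta$. Then
\[
\lsw(\mu,\nu)\le8\|\alpha-\mu\|_\rho+4\|\mu-\nu\|_\rho .
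\]
\end{lemma}

\begin{proof}
Peyre's inequality~\cite{Pey} states that $W(\eta,\eta')\le2\|\eta-\eta'\|_{\dot H^{-1}(\eta)}$. On the line, integration by parts turns it into $W^2(\eta,\eta')\le4\int T_{\eta-\eta'}^2/g$ whenever $\eta\ge g\,dr$. The curve $\alpha_t=t\alpha+(1-t)\nu$ satisfies $\alpha_t^\theta\ge t\rho^\theta$. Hence, for $s<t$,
\[
SW(\alpha_s,\alpha_t)\le2(t-s)t^{-1/2}\|\alpha-\nu\|_\rho\le4(\sqrt t-\sqrt s)\|\alpha-\nu\|_\rho .
\]
Thus $\lsw(\alpha,\nu)\le4\|\alpha-\nu\|_\rho$, and likewise for $\mu$. The triangle inequality concludes the proof.
\end{proof}

Projections of log-concave measures are log-concave. We will use that if $\lambda$ is log-concave on $\R$ with density $g$, then
\begin{equation}\label{eq:I}
I=g\circ Q_\lambda\ \text{ is positive and concave on }(0,1),\qquad Q_\lambda'=-1/I;
\end{equation}
see~\cite[Proposition A.1]{Bob}.

\begin{lemma}\label{lem:1d}
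Let $\mu,\nu\in\P_2(\R)$ and $\Delta=|T_\mu-T_\nu|$.
\begin{enumerate}
\item[(i)] If $\mu\le M\,dr$, then $\int\Delta^2\,dr\le4M\,W^2(\mu,\nu)$.
\item[(ii)] Let $\mu\le b\lambda$, where $\lambda$ is log-concave with density $g$. Then
\[
\int_\Gamma\frac{\Delta^2}{g}\,dr\le48b\,W^2(\mu,\nu),\qquad\text{where }\Gamma=\{\Delta\le24b\min(T_\lambda,1-T_\lambda)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $l(r)\ge0$ satisfies $\mu((r-l(r),r+l(r)))\le\Delta(r)/2$, and let $(X,Y)$ be an optimal coupling. The event $A_r=\{\min(X,Y)\le r<\max(X,Y)\}$ has probability at least $\Delta(r)$. Therefore
\[
W^2(\mu,\nu)=2\int\Ex\big[|X-r|\one_{A_r}\big]\,dr\ge\int l\,\Delta\,dr .
\]
For (i), take $l=\Delta/(4M)$.

For (ii), let $r\in\Gamma$ with $\Delta(r)>0$, and put $t_0=T_\lambda(r)$ and $\tau=\min(t_0,1-t_0)$. By \eqref{eq:I}, $I(t)\le2I(t_0)=2g(r)$ for $|t-t_0|<\tau$. Hence $\lambda((r-l,r+l))\le4g(r)l$ whenever $2g(r)l\le\tau$. We may therefore take $l=\Delta/(48bg)$ at such $r$, and $l=0$ elsewhere.
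\end{proof}

We define $\|\sigma\|^2_{\dot H^{-(d+1)/2}}=\int|\xi|^{-d-1}|\mathcal F\sigma(\xi)|^2\,d\xi$, where $\mathcal F$ is the Fourier transform. For $\sigma=\mu-\nu$, Plancherel's theorem and polar coordinates show that this equals $C_d\iint T_\sigma^2\,dr\,d\theta$.

\begin{proposition}[Comparison with $\dot H^{-(d+1)/2}$]\label{prop:sob}
Let $\mu,\nu\in\P_2(\R^d)$, with $\mu^\theta\le M\,dr$ for a.e.\ $\theta$. Then
\[
\|\mu-\nu\|_{\dot H^{-(d+1)/2}}\le C_d\sqrt M\,SW(\mu,\nu).
\]
If $\mu\ge a\one_\Omega$ for a bounded connected open set $\Omega$, and $\mu=\nu$ outside a compact set $\Omega'\subset\Omega$, then also $\lsw(\mu,\nu)\le C(\Omega,\Omega')\,a^{-1/2}\|\mu-\nu\|_{\dot H^{-(d+1)/2}}$.
\end{proposition}

\begin{proof}
The first bound is Lemma~\ref{lem:1d}(i), integrated in $\theta$. For the second we argue as in~\cite{PS}. The function $T_{\mu-\nu}$ vanishes off the compact set of hyperplanes meeting the convex hull of $\Omega'$. These all meet $\Omega$, by connectedness. The lower semicontinuous function $(\one_\Omega)^\theta(r)$ thus has a positive minimum on that set. Apply Lemma~\ref{lem:path} with $\alpha=\mu$ and $\rho=a\one_\Omega$.
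\end{proof}

\section{Comparison at log-concave measures}\label{sec:main}

This section is devoted to the following theorem.

\begin{theorem}[Comparison with an arbitrary second measure]\label{thm:main}
Let $\lambda$ be a log-concave measure on $\R^d$, let $0<a\le b<\infty$, and let $\mu\in\P_2(\R^d)$ satisfy
\begin{equation}\label{eq:hyp}
\mu\ge a\lambda\qquad\text{and}\qquad\mu^\theta\le b\lambda^\theta\ \text{ for a.e. }\theta .
\end{equation}
\begin{enumerate}
\item[(i)] If $\kappa(\lambda)<\infty$, there is $C=C(d,\kappa(\lambda))$ such that, for all $\nu\in\P_2(\R^d)$,
\[
SW(\mu,\nu)\le\lsw(\mu,\nu)\le C\sqrt{b/a}\;SW(\mu,\nu).
\]
\item[(ii)] Without any assumption on $\kappa(\lambda)$, for each $p>2$ there is $C=C(\lambda,a,b,p)$ such that $\lsw(\mu,\nu)\le C\,SW_p(\mu,\nu)$ for all $\nu\in\P_2(\R^d)$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\lambda$ has compact support, then $\kappa(\lambda)<\infty$, since $Z_{1/2}\subset Z_m\subset\operatorname{supp}\lambda$ for $m\le1/2$. The same holds for affine images of rotation invariant measures, whose zonoid regions are homothetic ellipsoids. It also holds for products of $d$ identical factors: $Z_m$ then contains $d$ coordinate segments of equal length through the barycenter, and lies in the cube that they span.
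\end{remark}

\begin{remark}
The lower bound in \eqref{eq:hyp} is imposed in $\R^d$, whereas \eqref{eq:PS} imposes it on projections. Suppose that $\mu$ satisfies only the conditions in \eqref{eq:PS}, and weaken the condition on $\nu$ to $\nu(H)\le b\lambda(H)$ for all half-spaces $H$. Then $\Gamma=\R$ in Lemma~\ref{lem:1d}(ii). Lemma~\ref{lem:path} with $\alpha=\mu$ and $\rho=a\lambda$ gives $\lsw(\mu,\nu)\le28\sqrt{b/a}\,SW(\mu,\nu)$ for every log-concave $\lambda$. This recovers~\cite[Theorem 5.2(i)]{PS} for log-concave densities, up to the numerical constant.
\end{remark}

The difficulty therefore lies in the half-spaces to which $\nu$ gives far more mass than $\lambda$ does. There $\mu^\theta$ may vanish, and linear interpolation is of no use. We first move some mass of $\mu$ outwards, to create a background through which the excess can flow. This has to be done in $\R^d$, at a cost comparable to that of the few directions which see the excess. We treat each dyadic mass level separately, and use the zonoid regions of $\lambda$ as the source of mass.

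\subsection{Zonoid regions of log-concave measures}
Let $\lambda$ be log-concave with density $f$ and barycenter $0$. We write $Z_m=Z_m(\lambda)$, $h_m=h_{Z_m}$ and $w_m=h_{m/2}-h_m$.

\begin{lemma}\label{lem:zon}
On $\S^{d-1}$ we have $0<w_{m/2}\le w_m$ and $h_m\le Q_\lambda(\cdot,m/e)$ for $m\le1$, and $w_m\le3w_{m/2}$ for $m\le1/2$. Moreover $\ecc Z_{2^{-k}}\le k\ecc Z_{1/2}$ for $k\ge1$.
\end{lemma}

\begin{proof}
Fix $\theta$, and let $I$ be associated with $\lambda^\theta$ by \eqref{eq:I}. Then
\[
w_m(\theta)=\int_0^1\!\!\int_{t/2}^t\frac{m}{I(m\tau)}\,d\tau\,dt .
\]
By concavity, $I(u)/u$ is nonincreasing and $I(u)/(1-u)$ is nondecreasing. So $I(u)\le2I(u/2)$, and $I(u)\ge\frac23I(u/2)$ for $u\le1/2$. This gives the bounds on $w_m$. The first monotonicity also shows that $s\mapsto Q_\lambda(\theta,me^{-s})$ is concave. By Jensen's inequality,
\[
h_m(\theta)=\int_0^\infty Q_\lambda(\theta,me^{-s})e^{-s}\,ds\le Q_\lambda(\theta,m/e).
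\]
Finally, $h_1=0$ gives $0<h_{1/2}\le h_{2^{-k}}\le kw_1=kh_{1/2}$.
\end{proof}

The next lemma says how much mass may be taken from each region. For $x\in Z_m$ let
\[
P_m(x)=\int\big(h_{m/2}(\theta)-x\cdot\theta\big)^{-d}\,d\theta .
\]
We will use that, by polar coordinates, every positive definite matrix $A$ satisfies
\begin{equation}\label{eq:det}
\int|A\theta|^{-d}\,d\theta=\frac1{\det A}.
\end{equation}

\begin{lemma}\label{lem:cap}
There is $C_0=C_0(d)$ such that $\sum_{k\ge1}2^{-k}P_{2^{-k}}\one_{Z_{2^{-k}}}\le C_0f$ almost everywhere.
\end{lemma}

\begin{proof}
Let $x\ne0$ belong to some $Z_m$, and let $m<1$ be the largest such value. Since $h_m(\theta)$ is jointly continuous, $x\cdot\theta_0=h_m(\theta_0)$ for some $\theta_0$. As $\lambda$ has a density, the maximizer in \eqref{eq:Z} in direction $\theta_0$ is $g=\one_H/m$, where $H$ is a half-space of mass $m$. So $x=\Ex Y$, where $Y$ has the log-concave density $F=f\one_H/m$. Fradelizi's inequality~\cite{Fra} states that a log-concave density is at most $e^d$ times its value at the barycenter. Hence $F\le e^df(x)/m$.

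Consider the norm $N(\xi)=\Ex|(Y-x)\cdot\xi|$, and let $M_\theta$ be the median of $Y\cdot\theta$. The point $\Ex[Y\mid Y\cdot\theta>M_\theta]$ lies in $Z_{m/2}$, so
\[
h_{m/2}(\theta)-x\cdot\theta\ge\Ex[Y\cdot\theta\mid Y\cdot\theta>M_\theta]-\Ex[Y\cdot\theta]=\Ex|Y\cdot\theta-M_\theta|\ge\tfrac12N(\theta).
\]
By John's theorem there is a positive definite $A$ with $N(\xi)\le|A\xi|\le\sqrt d\,N(\xi)$. Then $\Ex|A^{-1}(Y-x)|\le\sum_iN(A^{-1}e_i)\le d$. Thus $Y\in x+2dAB$ with probability at least $1/2$, which forces $1/\det A\le C_d\sup F$. By \eqref{eq:det}, $P_m(x)\le C_df(x)/m$.

If $x\in Z_{2^{-k}}$, then $2^{-k}\le m$ and $P_{2^{-k}}(x)\le P_m(x)$. These values of $2^{-k}$ sum to at most $2m$.
\end{proof}

\subsection{A background between two convex sets}
In this subsection $\kappa\ge2$ is a parameter, and $X\lesssim Y$ means $X\le C\kappa^CY$ with $C$ depending only on $d$. We first show that an ellipsoid can emit mass to a distance of order $z$ at a cost that does not depend on its shape.

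\begin{lemma}\label{lem:atom}
Let $\theta\in\S^{d-1}$ and $z>0$. Let $E=x_E+AB$, where $A$ is symmetric with all eigenvalues at least $z/(d\kappa)$. Put
\[
\varphi(x)=\big(1-4|A^{-1}(x-x_E)|^2\big)_+^{2d+2},\qquad\beta(x)=\int_{-1}^3\varphi(x-sz\theta)\,ds .
\]
Then there is a function $\chi$, depending continuously on $(\theta,z,E)$, such that $\int\chi=\int\beta$ and
\[
|\chi|\lesssim\one_E,\qquad\|\beta-\chi\|_\beta^2\lesssim z^{d+2},\qquad\int(1+|x|^2)\beta\,dx\lesssim\int_E(1+|x|^2)\,dx .
\]
\end{lemma}

\begin{proof}
Let $\tau=1/(2d\kappa)$. Let $q$ be the polynomial of degree at most $d$ with $\int_{-\tau}^\tau s^jq\,ds=\int_{-1}^3s^j\,ds$ for $0\le j\le d$. By rescaling, $|q|\le C_d\tau^{-d-1}$ on $[-\tau,\tau]$. Set
\[
\chi(x)=\int_{-\tau}^\tau q(s)\varphi(x-sz\theta)\,ds .
\]
Then $\int\chi=\int\beta$, and $|\chi|\lesssim\one_E$ because $\tau zB\subset\frac12AB$.

The moment conditions give $\one_{[-1,3]}-q\one_{[-\tau,\tau]}=H^{(d+1)}$, where $H$ is supported in $[-1,3]$ and $|H|\lesssim1$. Integrating by parts in $s$, we find for every direction $\vartheta$
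\[
T_{\beta-\chi}(\vartheta,r)=-(z\,\theta\cdot\vartheta)^{d+1}\int_{-1}^3H(s)\,(\partial_r^d\varphi^\vartheta)(r-sz\,\theta\cdot\vartheta)\,ds .
\]
The vector $v=A^2\vartheta/|A\vartheta|$ satisfies $|A^{-1}v|=1$ and $v\cdot\vartheta=|A\vartheta|$. Hence $|\partial_v^d\varphi|^2\le C_d\varphi$ and $\partial_r^d\varphi^\vartheta=|A\vartheta|^{-d}(\partial_v^d\varphi)^\vartheta$. We apply the Cauchy--Schwarz inequality in $s$, and then on each hyperplane:
\[
\int\frac{T_{\beta-\chi}(\vartheta,r)^2}{\beta^\vartheta(r)}\,dr\lesssim z^{2d+2}\int\frac{|\partial_r^d\varphi^\vartheta|^2}{\varphi^\vartheta}\,dr\lesssim\frac{z^{2d+2}\det A}{|A\vartheta|^{2d}}\lesssim\frac{z^{d+2}\det A}{|A\vartheta|^{d}} .
\]
Integration in $\vartheta$ and \eqref{eq:det} give the second estimate. The third follows from $\varphi\le\one_E$ and $z^2|E|\lesssim\int_E|x-x_E|^2\le\int_E|x|^2$.
\end{proof}

\begin{proposition}\label{prop:bridge}
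Let $K^-\subset K\subset K^+$ be convex bodies with $0\in K$ and $\ecc K\le\kappa$. Put $w=h_{K^+}-h_K$, and suppose that
\begin{equation}\label{eq:layers}
0<w\le h_K-h_{K^-}\le3w\qquad\text{on }\S^{d-1}.
\end{equation}
Let $L$ be any nonempty compact convex set, and put
\[
G=(h_L-h_K)_+,\qquad\G=\int G^2\,d\theta,\qquad P(x)=\int\big(h_{K^+}(\theta)-x\cdot\theta\big)^{-d}\,d\theta\quad(x\in K).
\]
Then there are integrable functions $\beta\ge0$ and $\chi$ with $\int\beta=\int\chi$ such that
\begin{enumerate}
\item[(a)] $|\chi|\le P\one_K$ and $\int(1+|x|^2)\beta\le\int_K(1+|x|^2)P+\G$;
\item[(b)] $\|\beta-\chi\|_\beta^2\le\G$;
\item[(c)] $\displaystyle\iint_{\{\frac43w(\theta)\le z\le G(\theta)\}}\frac{dz\,d\theta}{\beta^\theta(h_K(\theta)+z)}\lesssim\G$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to prove (a) and (b) with $\lesssim$, since we may then multiply $\beta$ and $\chi$ by $(C\kappa^C)^{-1}$. Let $D=\diam K$. Note that \eqref{eq:layers} implies $K^++K^-\subset2K$.

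\step{1}{superposition over caps}
For $0<z\le D$, consider the cap
\[
K(\theta,z)=\{x\in K:\ x\cdot\theta\ge h_K(\theta)-z\}.
\]
It contains a homothetic copy of $K$ of ratio $z/D$, and hence a ball of radius $z/\kappa$. Its John ellipsoid $E(\theta,z)=x_E+AB$ depends continuously on $(\theta,z)$ and satisfies
\[
E(\theta,z)\subset K(\theta,z)\subset x_E+dAB .
\]
So the eigenvalues of $A$ are at least $z/(d\kappa)$. Let $\varphi_{\theta,z},\beta_{\theta,z},\chi_{\theta,z}$ be given by Lemma~\ref{lem:atom}, and define
\[
S=\{(\theta,z):\ w(\theta)\le z\le\min(G(\theta),D)\},\qquad(\beta_0,\chi_0)=\iint_S(\beta_{\theta,z},\chi_{\theta,z})\,\frac{dz\,d\theta}{z^{d+1}} .
\]
By \eqref{eq:sub}, $\|\beta_0-\chi_0\|^2_{\beta_0}\lesssim\iint_Sz\,dz\,d\theta\le\G$. If $(\theta,z)\in S$ and $x\in E(\theta,z)$, then $h_{K^+}(\theta)-x\cdot\theta\le2z$. Integrating first in $z$, we obtain
\[
\iint_S\one_{E(\theta,z)}(x)\,\frac{dz\,d\theta}{z^{d+1}}\le\frac{2^d}{d}P(x)\one_K(x).
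\]
Thus $(\beta_0,\chi_0)$ satisfies (a) and (b) with $\lesssim$.

\step{2}{many neighboring caps belong to $S$}
Fix $(\theta,z)$ with $\frac43w(\theta)\le z\le\min(G(\theta),D)$, and let $A$ be the matrix of $E(\theta,z)$. Choose $x_0\in K$ with $x_0\cdot\theta=h_K(\theta)$, and $y\in L$ with $(y-x_0)\cdot\theta\ge z$. Put $t(x)=(x_0-x)\cdot\theta$, $\eps=1/(200\kappa)$ and
\[
U=\Big\{\eta\in\theta^\perp:\ |A\eta|\le\frac{\eps z}{2d},\ \ \eta\cdot(y-x_0)\ge0\Big\}.
\]
The ellipsoid $A^{-1}B$ lies in the ball of radius $d\kappa/z$. Its section by $\theta^\perp$, being the largest among the parallel sections, therefore has area $\gtrsim z/\det A$. By symmetry, the second condition in $U$ removes at most half of the area. Hence
\begin{equation}\label{eq:U}
\mathcal H^{d-1}(U)\gtrsim z^d/\det A,\qquad\text{and }|\eta|\le1/400\text{ on }U .
\end{equation}
Let $\eta\in U$, $\xi=\theta+\eta$, $\theta'=\xi/|\xi|$ and $z'\in[0.8z,0.9z]$. Note that $1\le|\xi|\le1.01$. We claim that
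\begin{equation}\label{eq:claim}
(\theta',z')\in S\qquad\text{and}\qquad K(\theta,z/2)\subset K(\theta',z')\subset K(\theta,z).
\end{equation}

For $x\in K(\theta,z)$ we have $x-x_0\in2dAB$, so $|\eta\cdot(x-x_0)|\le\eps z$. Any other $x\in K$ is sent into this cap by the homothety with center $x_0$ and ratio $z/t(x)$. Therefore
\begin{equation}\label{eq:tilt}
|\eta\cdot(x-x_0)|\le\eps(z+t(x))\ \text{ on }K,\qquad\text{and so}\qquad0\le h_K(\xi)-x_0\cdot\xi\le\eps z .
\end{equation}
Since $(y-x_0)\cdot\xi\ge z$, this gives $G(\theta')\ge(1-\eps)z/|\xi|\ge0.9z$.

By \eqref{eq:layers} there is $x_1\in K^-$ with $t(x_1)\le3w(\theta)\le3z$. For $x\in K^+$, the point $x_2=(x+x_1)/2$ lies in $K$, and $x-x_0=2(x_2-x_0)-(x_1-x_0)$. Applying \eqref{eq:tilt} to $x_1$ and $x_2$ yields $|\eta\cdot(x-x_0)|\le\eps(9z+t(x))$. As $t(x)\ge-w(\theta)\ge-\frac34z$,
\[
(x-x_0)\cdot\xi\le-(1-\eps)t(x)+9\eps z\le0.8z .
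\]
Thus $w(\theta')\le0.8z$, and $(\theta',z')\in S$.

Finally, $K(\theta',z')=\{x\in K:\ t'(x)\le|\xi|z'\}$, where $t'(x)=h_K(\xi)-x\cdot\xi$. Here $0.8z\le|\xi|z'\le0.91z$, and $|t'-t|\le\eps(2z+t)$ on $K$ by \eqref{eq:tilt}. This gives both inclusions in \eqref{eq:claim}.

\step{3}{lower bound on the background}
Keep the notation of Step 2$^\circ$, and let $r=h_K(\theta)+z$. By \eqref{eq:claim}, the projection of $\varphi_{\theta',z'}$ in direction $\theta$ is supported in $[r-2z,r-z]$. Since $\theta\cdot\theta'=1/|\xi|$ and $3z'/|\xi|\ge2z$,
\[
(\beta_{\theta',z'})^\theta(r)=\int_{-1}^3(\varphi_{\theta',z'})^\theta\Big(r-\frac{sz'}{|\xi|}\Big)\,ds=\frac{|\xi|}{z'}\int\varphi_{\theta',z'}\gtrsim\frac{|K(\theta',z')|}{z}\gtrsim\frac{\det A}{z}.
\]
In the last step we used \eqref{eq:claim} and $|K(\theta,z/2)|\ge2^{-d}|K(\theta,z)|$. The map $\eta\mapsto\theta'$ is bi-Lipschitz on the unit ball of $\theta^\perp$. By \eqref{eq:U}, the pairs $(\theta',z')$ therefore fill a subset of $S$ whose measure for $dz'\,d\theta'/(z')^{d+1}$ is $\gtrsim1/\det A$. We conclude that
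\[
\beta_0^\theta(h_K(\theta)+z)\gtrsim1/z .
\]
This bounds the part $z\le D$ of the integral in (c). If $\max G\le D$, we take $(\beta,\chi)=(\beta_0,\chi_0)$.

\step{4}{distant hyperplanes}
Suppose $R=\max G>D$. Then $K\subset RB$ and $L\subset2RB$. So $G$ is $3R$-Lipschitz, and $R^2\lesssim\G$. Let $\beta_1$ and $\chi_1$ be the uniform probability densities on $3RB$ and on $K$.

Since $\diam K^+\le2D$, we have $P\ge(2D)^{-d}\gtrsim1/|K|$ on $K$. Thus $(\beta_1,\chi_1)$ satisfies (a) with $\lesssim$. For $|r|\le2R$ we have $\beta_1^\theta(r)\gtrsim1/R$. For $|r|>2R$ we have $|T_{\beta_1-\chi_1}(\theta,r)|\le R\beta_1^\theta(r)$, because $\beta_1^\theta$ decreases in $|r|$. Hence $\|\beta_1-\chi_1\|_{\beta_1}^2\lesssim R^2$. Also, the part $z>D$ of the integral in (c), computed with $\beta_1$, is $\lesssim R^2$. By \eqref{eq:sub}, the pair $(\beta_0+\beta_1,\chi_0+\chi_1)$ has all the required properties.
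\end{proof}

\subsection{Proof of the comparison and consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\lambda$ has barycenter $0$. Since $b\ge1$, replacing $b$ by $4b$ we may also assume $b\ge4$. Below, $m$ runs over the numbers $2^{-k}$ with $bm\le1$. In particular $m\le1/4$.

By Lemma~\ref{lem:zon}, Proposition~\ref{prop:bridge} applies to
\[
(K^-,K,K^+)=(Z_{2m},Z_m,Z_{m/2}),\qquad L=Z_{bm}(\nu),\qquad\kappa=\ecc Z_m .
\]
Denote the resulting objects by $G_m,\G_m,\beta_m,\chi_m$. Let $C_m=C(\ecc Z_m)^C$ be the constant in (c).

\step{1}{the total cost}
From $T_\mu\le bT_\lambda$ we get $Q_\mu(\theta,bt)\le Q_\lambda(\theta,t)$, and thus $h_{Z_{bm}(\mu)}\le h_m$. By \eqref{eq:Z},
\begin{equation}\label{eq:G}
G_m(\theta)\le\mathcal A_\theta(bm),\qquad\text{where }\mathcal A_\theta(s)=\frac1s\int_0^{\min(s,1)}|Q_\mu-Q_\nu|(\theta,t)\,dt .
\end{equation}
We have $\mathcal A_\theta(bm)\le2\mathcal A_\theta(s)$ for $bm\le s\le2bm$. Hardy's inequality gives $\int_0^\infty\mathcal A_\theta^2\le4W^2(\mu^\theta,\nu^\theta)$. Hence
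\begin{equation}\label{eq:hardy}
\sum_mbm\,\G_m\le16\,SW^2(\mu,\nu).
\end{equation}

\step{2}{the intermediate measure}
Let $c=1/(2C_0)$, with $C_0$ from Lemma~\ref{lem:cap}, and put
\[
\alpha=\mu+ca\sum_mm(\beta_m-\chi_m),\qquad\rho=\frac a2f+ca\sum_mm\beta_m .
\]
By (a) and Lemma~\ref{lem:cap}, $ca\sum m|\chi_m|\le af/2$. As $\mu\ge af$, it follows that $\alpha\ge\rho$. By (a), Lemma~\ref{lem:cap} and \eqref{eq:hardy}, the series converge absolutely against the weight $1+|x|^2$. So $\alpha\in\P_2(\R^d)$. By \eqref{eq:sub}, (b) and \eqref{eq:hardy},
\begin{equation}\label{eq:create}
\|\alpha-\mu\|_\rho^2\le ca\sum_mm\,\G_m\le16c\,SW^2(\mu,\nu).
\end{equation}

\step{3}{transport through the background}
We estimate $\|\mu-\nu\|_\rho^2=\iint\Delta^2/\rho^\theta$, where $\Delta=|T_\mu-T_\nu|$. By Lemma~\ref{lem:1d}(ii), the region $\{\Delta\le24b\min(T_\lambda,1-T_\lambda)\}$ contributes at most $96(b/a)SW^2(\mu,\nu)$. Its complement is the union of $\{\Delta>24bT_\lambda\}$ and $\{\Delta>24b(1-T_\lambda)\}$. These contribute equally, by the symmetry $(\theta,r)\mapsto(-\theta,-r)$.

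Suppose $\Delta>24bT_\lambda$ at $(\theta,r)$. Since $T_\mu\le bT_\lambda$, we have $\Delta=T_\nu-T_\mu\le T_\nu$ there. Choose $m$ with $bm\le T_\nu(\theta,r)<2bm$. Then $Q_\nu(\theta,t)\ge r$ for $t<bm$, so $r\le h_{Z_{bm}(\nu)}(\theta)$. On the other hand, $T_\lambda(\theta,r)<m/12<m/(4e)$. Lemma~\ref{lem:zon} therefore gives
\[
r\ge h_{m/4}(\theta)=h_m(\theta)+w_m(\theta)+w_{m/2}(\theta)\ge h_m(\theta)+\tfrac43w_m(\theta).
\]
So $z=r-h_m(\theta)$ lies in the domain of integration in (c). Moreover $\Delta\le2bm$ and $\rho\ge cam\beta_m$. Summing over $m$, we obtain
\begin{equation}\label{eq:flow}
\|\mu-\nu\|_\rho^2\le\frac{96b}{a}SW^2(\mu,\nu)+\frac{8b}{ca}\sum_mC_m\,bm\,\G_m .
\end{equation}

\step{4}{conclusion}
In case (i), the $C_m$ are bounded in terms of $d$ and $\kappa(\lambda)$. The claim follows from Lemma~\ref{lem:path} and \eqref{eq:hardy}--\eqref{eq:flow}.

In case (ii), Lemma~\ref{lem:zon} shows that $C_{2^{-k}}$ grows at most polynomially in $k$. H\"older's inequality in \eqref{eq:G} gives $bm\,\G_m\le(bm)^{1-2/p}SW_p^2(\mu,\nu)$. As $p>2$, the series in \eqref{eq:flow} is at most a constant times $SW_p^2(\mu,\nu)$. We conclude as before, using $SW\le SW_p$.
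\end{proof}

Recall that the slope of a functional $\mathcal E$ in a metric $\mathsf d$ is
\[
|\partial\mathcal E|_{\mathsf d}(\mu)=\limsup_{\mathsf d(\nu,\mu)\to0}\frac{[\mathcal E(\mu)-\mathcal E(\nu)]_+}{\mathsf d(\mu,\nu)} .
\]

\begin{corollary}[Slopes and empirical measures]\label{cor:app}
$ $
\begin{enumerate}
\item[(i)] Let $\mu$ be as in Theorem~\ref{thm:main}(i). For every functional $\mathcal E$ that is finite at $\mu$,
\[
|\partial\mathcal E|_{\lsw}(\mu)\le|\partial\mathcal E|_{SW}(\mu)\le C\sqrt{b/a}\,|\partial\mathcal E|_{\lsw}(\mu).
\]
\item[(ii)] Let $\mu^n$ be the empirical measure of $n\ge3$ independent samples from the standard Gaussian $\mu$. Then $\Ex\,\lsw^2(\mu,\mu^n)$ is comparable to $\log\log n/n$, with constants depending only on $d$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is immediate, because the theorem applies to every $\nu$. For (ii), take $\nu=\mu^n$. Each projection is a sample from the standard Gaussian on $\R$, for which $\Ex W^2$ is of order $\log\log n/n$ by Bobkov and Ledoux~\cite[Corollary 6.14]{BoLe}.
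\end{proof}

\section{Comparison for general measures}\label{sec:general}

We now drop all assumptions on $\mu$. The background can no longer be taken from a reference density, and we create it by convolution instead. This costs mass in every direction, and we show that the resulting loss in the exponent cannot be avoided. Let $M(t)$ be the measure of the set of $(\theta,u)\in\S^{d-1}\times(0,1)$ with $|Q_\mu-Q_\nu|(\theta,u)>t$.

\begin{theorem}[The critical exponent is four]\label{thm:general}
$ $
\begin{enumerate}
\item[(i)] There is an absolute constant $C$ such that, for all $\mu,\nu\in\P_2(\R^d)$,
\begin{equation}\label{eq:lorentz}
\lsw^2(\mu,\nu)\le C\int_0^\infty t\sqrt{M(t)}\,dt .
\end{equation}
In particular $\lsw^2\le\frac{Cp}{p-4}SW_p^2$ for $p>4$, and $\lsw^2\le2CR\,SW$ for measures supported in $RB$.
\item[(ii)] For every $d\ge2$, the ratio $\lsw/SW_4$ is unbounded on pairs of finitely supported measures in $B$. Hence so is $\lsw/SW_p$ for $1\le p\le4$.
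\end{enumerate}
\end{theorem}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
Let $J^2$ be the integral in \eqref{eq:lorentz}. We may assume $0<J<\infty$. Put $s_j=2^jJ$, $M_0=1$, and $M_j=M(s_{j-1})$ for $j\ge1$. Since $M$ is nonincreasing and $\int_{s_{j-2}}^{s_{j-1}}t\,dt=\frac3{32}s_j^2$,
\[
\sum_{j\ge0}s_j^2\sqrt{M_j}\le12J^2 .
\]
In particular the weights $a_j=\sqrt{M_j}/12$ sum to at most $1$. Let $\gamma_j$ be the centered Gaussian density with covariance $s_j^2\,\mathrm{Id}$, and set
\[
\rho=\sum_{j\ge0}a_j\,\mu*\gamma_j,\qquad\alpha=\rho+\Big(1-\sum_{j\ge0}a_j\Big)\mu\in\P_2(\R^d).
\]
We have $\|\gamma_j-\delta_0\|^2_{\gamma_j}=Cs_j^2$, where $C$ is a convergent one-dimensional integral independent of $d$. So \eqref{eq:sub} gives $\|\alpha-\mu\|_\rho^2\le C\sum a_js_j^2\le CJ^2$.

Let $j=j(\theta,u)\ge0$ be the least index with $|Q_\mu-Q_\nu|(\theta,u)\le s_j$. Then
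\[
T_{\mu-\nu}(\theta,r)=\int_0^1\big(\one_{Q_\mu>r}-\one_{Q_\nu>r}\big)\,du,\qquad\rho^\theta(r)\ge\int_0^1a_j\gamma_j^\theta(r-Q_\mu)\,du .
\]
For fixed $(\theta,u)$, the first integrand vanishes for $r$ outside an interval of length at most $s_j$. On that interval the second is at least $ca_j/s_j$. The index $j$ is taken on a set of measure at most $M_j$. By the Cauchy--Schwarz inequality,
\[
\|\mu-\nu\|_\rho^2\le C\sum_{j:\,M_j>0}M_js_j^2/a_j\le CJ^2 .
\]
Lemma~\ref{lem:path} now yields \eqref{eq:lorentz}. The particular cases follow from $M(t)\le\min\{1,(SW_p/t)^p\}$, and from $M(t)=0$ for $t\ge2R$.
\end{proof}

\subsection{Failure at the critical exponent}
For a finite set $X\subset\R^d$ let
\[
d_X(\theta,r)=\min_{x\in X}|r-x\cdot\theta|,\qquad\Phi_X(x)=\int d_X(\theta,x\cdot\theta)^2\,d\theta .
\]
Writing $|\Theta|$ for the measure of $\Theta\subset\S^{d-1}$, we have
\begin{equation}\label{eq:band}
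|\{\theta:\ |y\cdot\theta|\le t\}|\le C_d\,t/|y| .
\end{equation}
A union bound then gives $\Phi_X(x)\ge c_X\dist(x,X)^2$ with $c_X>0$.

A \emph{test field} for $X$ is a bounded Borel function $v(\theta,r)$ that is Lipschitz in $r$ uniformly in $\theta$, vanishes for large $|r|$, and satisfies
\[
\int v(\theta,x\cdot\theta)^2\,d\theta\le\Phi_X(x)\qquad\text{for all }x\in\R^d .
\]
We write $\langle v,\sigma\rangle=\iint v\,T_\sigma\,dr\,d\theta$. The constraint on $v$ is only an average over directions, so $v$ may be very large on a small set of them.

\begin{lemma}\label{lem:dual}
If $\mu$ is supported on $X$ and $v$ is a test field for $X$, then $\lsw^2(\mu,\nu)\ge2\langle v,\nu-\mu\rangle$ for all $\nu\in\P_2(\R^d)$.
\end{lemma}

\begin{proof}
For $\alpha,\alpha'\in\P_2(\R^d)$ we have
\[
\langle v,\alpha'-\alpha\rangle=\int\!\!\int_0^1\!\!\int_{Q_\alpha}^{Q_{\alpha'}}v\,dr\,du\,d\theta\le\Big(\int\Phi_X\,d\alpha\Big)^{1/2}SW(\alpha,\alpha')+\operatorname{Lip}(v)\,SW^2(\alpha,\alpha').
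\]
Moreover $\int\Phi_X\,d\alpha\le SW^2(\mu,\alpha)$, since $\mu^\theta$ is supported on $X\cdot\theta$. Take a curve of length $l$ from $\mu$ to $\nu$, parametrized by arc length. Summing over finer and finer partitions gives $\langle v,\nu-\mu\rangle\le\int_0^lt\,dt$.
\end{proof}

\begin{lemma}[Adding a scale]\label{lem:scale}
There are $c_1,C_1>0$, depending only on $d$, with the following property. Let $\mu,\nu$ be probability measures on a finite set $X$, and let $v$ be a test field for $X$. Then there are probability measures $\mu',\nu'$ on a finite set $X'$, and a test field $v'$ for $X'$, such that
\[
\langle v',\nu'-\mu'\rangle\ge\langle v,\nu-\mu\rangle+c_1,\qquad SW_4^4(\mu',\nu')\le SW_4^4(\mu,\nu)+C_1 .
\]
\end{lemma}

\begin{proof}
Fix $R$ such that $X\subset RB$ and $v=0$ for $|r|\ge R$. Let $s$ be large and $\eps=s^{-4}$. The constants $c,C$ depend only on $d$. Terms $o(1)$ refer to $s\to\infty$ and may depend on $X$ and $v$.

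\step{1}{a perturbation visible from few directions}
Define $k$ by $k^{1-d}=\eps$. Fix a nonzero smooth radial function $\zeta\ge0$, supported in $B$, with $\zeta^\theta\le1/4$. Put $F(x)=\zeta(x)\cos(kx_1)$ and $g=\partial_1F$. Then $T_g(\theta,r)=-\theta_1F^\theta(r)$, so $|T_g|\le1/4$.

On a hyperplane with normal $\theta$, the cosine has frequency $k_\theta=k(1-\theta_1^2)^{1/2}$. Integration by parts gives $|T_g|\le C(1+k_\theta)^{-d}$. Also $|F^\theta(r)-\zeta^\theta(r)\cos(kr\theta_1)|\le k_\theta\zeta^\theta(r)$. So $\int T_g^2\,dr\ge c$ when $k_\theta$ is below a small constant and $k$ is large. Hence
\begin{equation}\label{eq:wave}
\int\sup_r|T_g|\,d\theta\le C\eps,\qquad\iint T_g^2\,dr\,d\theta\ge c\eps .
\end{equation}

\step{2}{discretization}
Divide $[-2,2]^d$ into $N=n^d$ equal cubes. Choose independently a uniform point $p_i$ in the $i$-th cube, and let $\sigma_i$ be the integral of $g$ over that cube. The measure $\sigma=\sum\sigma_i\delta_{p_i}$ has mass zero. Only cubes meeting a hyperplane contribute to $T_\sigma-T_g$. We may thus fix $n$ so large that, for every choice of the points,
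\[
|T_\sigma-T_g|\le\eps^2,\qquad|\sigma_i|\le\eps^2,\qquad T_\sigma=0\ \text{ for }|r|\ge3/2 .
\]
Then $T^*(\theta)=\sup_r|T_\sigma(\theta,r)|$ satisfies $T^*\le1/2$ and $\int T^*\,d\theta\le C\eps$. Put
\[
y_i=sNp_i,\qquad Y=\{y_1,\dots,y_N\},\qquad\alpha=\frac1N\sum_i\delta_{y_i},\qquad\alpha'=\frac1N\sum_i(1+\sigma_i)\delta_{y_i}.
\]
For every $x\in\R^d$,
\begin{equation}\label{eq:spread}
\sum_i\min\Big\{1,\frac{s}{|x-y_i|}\Big\}\le C+C\int_{[-2,2]^d}\frac{dp}{|p-x/(sN)|}\le C .
\end{equation}
Here the first term accounts for the boundedly many cubes next to $x/(sN)$, and we used $d\ge2$.

For fixed $\theta$, an interval $I$ contains some $p_i\cdot\theta$ with probability at most $CN|I|$. If $I\subset[-\frac74,\frac74]$, it contains none with probability at most $e^{-cN|I|}$. We use these facts to estimate three random quantities.

First, for a.e.\ $\theta$ the projections $p_i\cdot\theta$ are distinct. Since $T^*\le1/2$, we can couple $\alpha^\theta$ and $(\alpha')^\theta$ by moving mass $|T_\sigma|/N$ across each gap between consecutive atoms. The displacement $V_\theta$ of this coupling is nonzero with probability at most $T^*(\theta)$. The average over $\theta$ of its fourth moment is
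\[
\Xi=s^4\iint|T_\sigma(\theta,r)|\,\big(N\operatorname{gap}(\theta,r)\big)^3\,dr\,d\theta ,
\]
where $\operatorname{gap}(\theta,r)\le4\sqrt d$ is the length of the gap of $\{p_i\cdot\theta\}$ containing $r$, or $0$ if there is none. For $|r|\le3/2$, the variable $N\operatorname{gap}(\theta,r)$ has a uniformly exponential tail. So $\Ex\,\Xi\le Cs^4\eps=C$ by \eqref{eq:wave}.

Second, let $\psi(t)=\min\{s,(t-\sqrt s)_+\}$, and put
\[
u(\theta,r)=s^2\,T_g\Big(\theta,\frac r{sN}\Big)\psi(d_Y(\theta,r)),\qquad\Lambda=\langle u,\alpha'-\alpha\rangle=\frac1\eps\iint T_gT_\sigma\,\frac{\psi(d_Y(\theta,sNr))}{s}\,dr\,d\theta .
\]
For each $(\theta,r)$, $d_Y(\theta,sNr)\ge cs$ with probability at least $1/2$. By \eqref{eq:wave}, $\Ex\Lambda\ge c$, while $|\Lambda|\le C$ always. Hence $\Lambda\ge c/2$ with a probability bounded below in terms of $d$.

Third, let $\Theta_i=\{\theta:\ |(y_j-y_i)\cdot\theta|>\sqrt s\text{ for all }j\ne i\}$. Conditioning on $p_i$ gives $\Ex|\Theta_i^c|\le Cs^{-1/2}$.

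By Markov's inequality, after changing the constants, we can fix distinct points $p_i$ such that
\[
\Xi\le C,\qquad\Lambda\ge c,\qquad\frac1N\sum_i|\Theta_i^c|\le Cs^{-1/2}.
\]
At most $Cs^{-1/4}N$ indices have $|\Theta_i^c|>s^{-1/4}$. For these we redefine $\Theta_i=\emptyset$. We still have $\frac1N\sum|\Theta_i^c|=o(1)$.

\step{3}{the new measures}
Let $X'=X+Y$, $\mu'=\mu*\alpha$ and $\nu'=\nu*\alpha'$. Let $U_\theta$ be the displacement of the monotone coupling of $\mu^\theta$ and $\nu^\theta$, taken independent of $V_\theta$. Since $|U_\theta|\le2R$,
\[
(U_\theta+V_\theta)^4\le U_\theta^4+8V_\theta^4+8(2R)^4\one_{V_\theta\ne0}.
\]
Therefore $SW_4^4(\mu',\nu')\le SW_4^4(\mu,\nu)+8\Xi+o(1)$, as required.

Define $\tilde v(\theta,r)=\sum_i\one_{\Theta_i}(\theta)\,v(\theta,r-y_i\cdot\theta)$. For large $s$, at each point at most one among $u$ and the terms of this sum is nonzero. Where $u\ne0$ we have $d_Y>R$, and so $T_{\nu'-\mu'}=T_{\alpha'-\alpha}$. For $\theta\in\Theta_i$ and $|r|\le R$,
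\[
N\,T_{\nu'-\mu'}(\theta,y_i\cdot\theta+r)=T_{\nu-\mu}(\theta,r)+T_\sigma(\theta,p_i\cdot\theta)+\sigma_iT_\nu(\theta,r).
\]
The last two terms are bounded by $T^*(\theta)+\eps^2$. Consequently
\begin{equation}\label{eq:value}
\langle u,\nu'-\mu'\rangle=\Lambda\ge c,\qquad\langle\tilde v,\nu'-\mu'\rangle=\langle v,\nu-\mu\rangle+o(1).
\end{equation}

\step{4}{the new test field}
Let $v'=c_2u+(1-s^{-1/4}/c_X)^{1/2}\,\tilde v$. By \eqref{eq:value}, it remains to show that $v'$ is a test field for $X'$ when $c_2=c_2(d)$ is small and $s$ is large. The regularity conditions are clear. Fix $x\in\R^d$ and let $t=\min\{\dist(x,Y),s\}$.

Suppose first that $t=|x-y_i|\le\sqrt s/4$. At $(\theta,x\cdot\theta)$, the field $u$ vanishes, and so do the terms $j\ne i$ of $\tilde v$. If $\Theta_i=\emptyset$ there is nothing to prove. Otherwise $\int\tilde v(\theta,x\cdot\theta)^2\,d\theta\le\Phi_X(x-y_i)$. For $\theta\in\Theta_i$ we have $d_{X'}(\theta,x\cdot\theta)=d_X(\theta,(x-y_i)\cdot\theta)$. Hence
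\[
\Phi_{X'}(x)\ge\Phi_X(x-y_i)-s^{-1/4}\dist(x-y_i,X)^2\ge(1-s^{-1/4}/c_X)\,\Phi_X(x-y_i),
\]
which is the required inequality.

Suppose now that $t>\sqrt s/4$. By \eqref{eq:spread}, $\sum_it/|x-y_i|\le C$. So \eqref{eq:band} gives $d_Y(\theta,x\cdot\theta)\ge ct$ on at least half of the sphere. Since $d_{X'}\ge d_Y-R$, we get $\Phi_{X'}(x)\ge ct^2$ for large $s$. On the other hand $\psi(d_Y(\theta,x\cdot\theta))\le t$, and \eqref{eq:wave} yields
\[
\int v'(\theta,x\cdot\theta)^2\,d\theta\le Cc_2^2s^4\eps\,t^2+\sup v^2\le(Cc_2^2+o(1))\,t^2 .
\]
This is at most $\Phi_{X'}(x)$ if $c_2$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
Start from $\mu=\nu=\delta_0$ and $v=0$, and apply Lemma~\ref{lem:scale} $j$ times. By Lemma~\ref{lem:dual}, the resulting measures satisfy $\lsw^2\ge2c_1j$ and $SW_4^4\le C_1j$. Thus $\lsw/SW_4\ge c\,j^{1/4}$. The ratio is invariant under dilations, so the measures can be placed in $B$.
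\end{proof}

\end{document}
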